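# Optimiser Learning for Arbitrary Solution Distributions: Sharp Dimension-Free Exponents for Convex Tasks with Exact Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta Mirror Descent fits an optimiser to the solutions of earlier tasks, within a chosen family of Bregman divergences. We ask how close learning can come to the best possible use of this information. We consider convex tasks with exact first-order oracles, a known norm and bounded solutions, and we count oracle queries. Suppose that every task distribution whose solutions have law $P$ admits an optimiser with $t$ queries and failure probability $\delta$. Given $t$ and $\tilde O(t/\delta)$ sampled solutions, our meta-learner builds an optimiser with $\tilde O(t^\alpha)$ queries and failure probability at most $7\delta$, in any dimension and with no structural assumption on $P$. In Euclidean space, $\alpha=2$ for Lipschitz losses and $\alpha=3/2$ for smooth losses. For smooth losses, $\alpha=3$ suffices in every norm. We determine the optimal dimension-free exponent for every $\ell_p$ norm with $1<p\le\infty$ and every Hölder exponent of the gradient. It is finite except for Lipschitz losses in $\ell_\infty$.

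## 1 Introduction

First-order optimisers are usually designed for the hardest problem in a broad class. When problems come from a fixed source, one hopes to do better by learning from those already solved. The learned object may be a recurrent network (Andrychowicz et al., 2016), an initialisation (Finn et al., 2017) or, as in Meta Mirror Descent (MetaMD; Gao et al., 2022), a Bregman divergence. MetaMD minimises a convergence bound that depends on the tasks only through the locations of their solutions and a Lipschitz constant. Its authors leave two matters for future work: finding better parameterisations, and comparing with other learned optimisers.

Both lead to the same question. *How much of the speed-up made possible by the distribution of solutions can be learned from samples?* A generalisation bound for one family of divergences cannot answer this, because the family may miss the structure that matters. Solutions could lie in clusters, on a curved manifold or in a combinatorial set, and a specialised optimiser might exploit any of these.

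We answer the question, up to logarithmic factors, for dimension-free guarantees on convex tasks with exact gradients, a known norm and bounded solutions. Our benchmark $T^*(P)$ is the smallest query count that can be guaranteed from the solution law $P$ and the regularity of the losses. It allows every randomised first-order method. Given an upper bound $t\ge T^*(P)$ and the solutions of about $t$ tasks, we learn an optimiser that uses about $t^\alpha$ queries at constant failure probability, where

$$
\alpha=\frac{1+2\nu}{\nu+(1+\nu)/q}.
$$

Here $\nu\in[0,1]$ is the Hölder exponent of the gradients. The parameter $q\ge2$ is the order of uniform convexity of a mirror map for the norm, with $q=\infty$ allowed for any norm when $\nu>0$. For $\ell_p$ norms with $1<p\le\infty$ and $q=\max\{p,2\}$, no meta-learner attains a smaller exponent from a dimension-independent number of tasks.

The upper bound has two parts. First, whatever structure a fast optimiser exploits, its existence forces most solutions to lie near a low-dimensional subspace, which a few sampled solutions span. Second, we give a method based on Bregman projections that searches this subspace at an additive cost, while keeping the accelerated mirror descent rate in the remaining directions. Thus one fixed mirror map and one learned subspace attain the optimal exponent.

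## 2 Related work

Guarantees for meta-learning usually start from a chosen form of task similarity. Khodak et al. (2019) use closeness of the solutions to a common point, and Gao et al. (2022) use a maximum of diagonal quadratics. Tripuraneni et al. (2021) and Even & Massoulié (2025) study estimation under shared low-rank structure. Pan et al. (2026) study warm starts for projected gradient descent when solutions depend regularly on a task parameter. Mirror descent is nearly optimal for online regret in a known geometry (Srebro et al., 2011). We know of no earlier result comparing a learned optimiser with all first-order methods for an arbitrary unknown solution law.

The closest results in optimisation concern known convex sets. Bullins et al. (2026), Martínez-Rubio & Guzmán (2026), Martínez-Rubio et al. (2026) and Loginov et al. (2026) show that a small feasible set improves the classical rates of Nemirovski & Yudin (1983). For Euclidean regularity on an $\ell_1$ ball, the error is $\tilde O(T^{-(1+2\nu)})$. The same exponent is the numerator of $\alpha$. Our conversion of cuts into accelerated progress follows their use of level methods, and Lan (2015). Our hard losses use the local smoothing idea of Guzmán & Nemirovski (2015), with random offsets in the spirit of Braun et al. (2017).

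Reusing the span of past solutions is familiar from reduced basis methods (Binev et al., 2011) and lifelong learning (Balcan et al., 2015). Our staged sampling resembles the column selection of Chierichetti et al. (2017). These works compare with a best subspace, whereas we derive the subspace from the existence of a fast optimiser. Hiding one of many candidates goes back to Angluin (1988). Our concentration argument follows Gromov & Milman (1987) and Maurey (1991).

## 3 Mirror Descent

Fix a norm $\|\cdot\|$ on $\mathbb R^d$, with dual $\|\cdot\|_*$, and place the initialisation at the origin. All distances refer to this norm. A differentiable convex function $\psi$ has Bregman divergence

$$
B_\psi(y\|y')=\psi(y)-\psi(y')-\langle\nabla\psi(y'),y-y'\rangle .
$$

For a $\lambda$-strongly convex map $\phi$, step size $\eta$ and a $G$-Lipschitz convex loss with minimiser $u$, mirror descent has average error at most

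$$
\frac{B_\phi(u\|0)}{\eta T}+\frac{\eta G^2}{2\lambda}. \tag{1}
$$

MetaMD minimises an empirical version of (1). Since $B_\phi(u\|0)\ge\lambda\|u\|^2/2$, this bound is at least $G\|u\|/\sqrt T$ for every $\phi$ and $\eta$. This is so even when only two solutions are possible and two queries suffice. We therefore need a different way of using a mirror map.

**Assumption $(M_q)$.** For $2\le q<\infty$, we are given a differentiable convex $\psi$ and a constant $C_\psi\ge1$ such that, for all $y,y'$,

$$
0\le\psi(y)\le C_\psi\|y\|^q,\qquad B_\psi(y\|y')\ge\|y-y'\|^q .
$$

For $q=\infty$ nothing is assumed, and we set $1/q=0$ and $C_\psi=1$.

Every $\ell_p$ norm with $1<p<\infty$ satisfies this with $q=\max\{p,2\}$ and $C_\psi$ independent of $d$. For $p\le2$, take $\psi=\|\cdot\|_p^2/(p-1)$ (Ball et al., 1994). For $p\ge2$, take $\psi=2^{p-1}\|\cdot\|_p^p$ and use Clarkson's inequality.

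## 4 Meta-Learning an Optimiser from Solutions

### 4.1 Optimiser learning framework

Fix $L,R,\varepsilon>0$, $\nu\in[0,1]$ and $\delta\in(0,1/14]$. These parameters and the norm are known. A *task* is a pair $(f,u)$, where $f:\mathbb R^d\to\mathbb R$ is convex, $u$ is a minimiser with $\|u\|\le R$, and

$$
\|g-g'\|_*\le L\|x-x'\|^\nu
\quad\text{for }x\ne x',\ g\in\partial f(x),\ g'\in\partial f(x'). \tag{2}
$$

The case $\nu=1$ gives smooth losses. The case $\nu=0$ includes all $L/2$-Lipschitz convex losses.

A query at $x$ returns $f(x)$ and a subgradient, chosen by a rule that is part of the task. An optimiser makes adaptive, possibly randomised queries and outputs $\hat x$. It *fails* if $f(\hat x)>f(u)+\varepsilon$. The *solution law* of a task distribution is the law of $u$.

**Definition.** $T^*(P)$ is the least integer $T\ge1$ such that every task distribution with solution law $P$ admits an optimiser with at most $T$ queries and failure probability at most $\delta$.

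The optimiser in this definition may depend on the whole task distribution. Any guarantee expressed through $P$ and (2), for any learned or hand-designed method, therefore requires at least $T^*(P)$ queries. Section 5 shows that one cannot compete, independently of dimension, with the best optimiser for the actual task distribution.

Throughout, write

$$
H=\frac{LR^{1+\nu}}{\varepsilon},\qquad
\beta=\nu+\frac{1+\nu}{q},\qquad
\alpha=\frac{1+2\nu}{\beta}.
$$

Constants in $O(\cdot)$ depend only on $\nu$, $q$ and $C_\psi$. The notation $\tilde O$ also hides logarithms of $t$, $H$ and $1/\delta$.

### 4.2 Divergence parameterisation

The learned parameter is a subspace $E$. We write a point as $a+y$ with $a\in E$ and charge only $\psi(y)$, so that the resulting mirror map is flat along $E$. Such a map is not strongly convex, and (1) says nothing about it.

We handle the flat directions by averaging. Let $K$ be a polyhedron recording the cuts obtained from earlier queries. For each $a\in E$, take the Bregman projection

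$$
y(a)=\operatorname*{arg\,min}_{y:\ a+y\in K}\psi(y).
$$

The next centre is

$$
z=\mathbb E_{a\sim\mu}[a+y(a)],\qquad
\mu(da)\propto e^{-\psi(y(a))/s^q}\,\mathbf 1_D(a)\,da, \tag{3}
$$

where $D$ is a ball in $E$ and $s$ is a step scale. When $E=\{0\}$, this is one Bregman projection. When $q=\infty$, we use the centroid of $D\cap K$ instead. Appendix A places these centres inside an accelerated level method.

**Theorem 4.1.** *Assume $(M_q)$ and $\beta>0$. Given a $k$-dimensional subspace $E$ and $r>0$, there is a deterministic optimiser that succeeds on every task with $\operatorname{dist}(u,E)\le r$, using*

$$
O\!\left((k+1)\log^2(2+H)+\left(\frac{Lr^{1+\nu}}{\varepsilon}\right)^{1/\beta}\right)
$$

*queries.*

The second term is the classical cost of searching a ball of radius $r$. Running a cutting-plane method inside each mirror descent step would multiply the two costs, which would lose the optimal exponent.

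### 4.3 Meta-objective

Given an integer $t\ge T^*(P)$, define $m$ and $r$ by

$$
m=12(t+1),\qquad Lr^{1+\nu}=1024\,\varepsilon\,m^{1+2\nu}\ln^\nu(m+2). \tag{4}
$$

Our meta-objective is the mass that Theorem 4.1 leaves uncovered:

$$
\mathcal E(E)=P\{u:\operatorname{dist}(u,E)>r\}.
$$

> **Algorithm 1: Meta-training**
>
> **Input:** $t$ and independent samples from $P$.
>
> 1. Set $E=\{0\}$.
> 2. Repeat $\lceil\log_2(1/\delta)\rceil$ times:
>    - Draw $\lceil2m/\delta\rceil$ fresh solutions.
>    - Select the first $2m$ whose distance from $E$ exceeds $r$, or all such solutions if there are fewer.
>    - Replace $E$ by the span of $E$ and the selected solutions.
> 3. Return $E$.

**Theorem 4.2.** *For any norm, any $\nu\in[0,1]$ and any solution law with $T^*(P)\le t$, Algorithm 1 returns a subspace satisfying*

$$
\dim E\le2m\lceil\log_2(1/\delta)\rceil,\qquad \mathbb E\,\mathcal E(E)\le7\delta .
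$$

The reason is that $m$ solutions, each far from the span of the others, form a large simplex. One can hide a minimiser at one of its vertices so that each query tests only a constant number of vertices on average. If $T^*(P)$ is small, samples from $P$ cannot often form such a simplex.

**Generalisation of the learned optimiser.** Combining the two theorems gives the main result.

**Theorem 4.3.** *Assume $(M_q)$ and $\beta>0$. Take any task distribution as in Section 4.1, and suppose an integer $t\ge T^*(P)$ is given for its solution law $P$. From the solutions of $O\big((t/\delta)\log(1/\delta)\big)$ independent tasks, Algorithm 1 and Theorem 4.1 produce an optimiser using*

$$
O\!\left(t^{\alpha}\log^{\nu/\beta}(t+2)+t\log(1/\delta)\log^2(2+H)\right)
$$

*queries. Its failure probability, over meta-training and a fresh task, is at most $7\delta$.*

Neither count depends on $d$ except through $C_\psi$, and the radius $R$ enters only logarithmically.

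## 5 Lower Bounds

We now test arbitrary meta-learners on a synthetic task family. They may inspect each training loss and its solution in full, and use unlimited computation.

Say that the space *contains* $\ell_q^{d_0}$ if it has vectors $e_1,\dots,e_{d_0}$ with

$$
\|c\|_q\le\Big\|\sum_i c_ie_i\Big\|\le2\|c\|_q\quad\text{for all }c\in\mathbb R^{d_0}.
$$

**Theorem 5.1.** *Let $\nu\in[0,1]$, $q\in[2,\infty]$ and $L,\varepsilon>0$, and let $n,T\ge1$ be integers. Suppose the space contains $\ell_q^{96n(T+1)}$. There are a radius $R$, with $H=O(T^\beta\log^\nu(T+2))$, and a finite family of task distributions such that:*

1. *Every member satisfies $T^*(P)=O\big((T^\beta\log^\nu(T+2))^{1/(1+2\nu)}\big)$, even with $\delta=0$.*
2. *Every meta-learner that sees $n$ independent training tasks and makes at most $T$ queries on a fresh task fails with probability greater than $1/2$ on some member.*

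The space $\ell_p^d$ satisfies the hypothesis with $q=\max\{p,2\}$ when $d$ is large enough. For $p<2$, this follows from Dvoretzky's theorem that every normed space of sufficiently large dimension contains $\ell_2^{d_0}$. Theorems 4.3 and 5.1 therefore give the following optimal exponents for dimension-free guarantees.

| Norm | Lipschitz ($\nu=0$) | Smooth ($\nu=1$) | Hölder exponent $\nu$ |
|---|---|---|---|
| $\ell_p$, $1<p\le2$ | $2$ | $3/2$ | $(2+4\nu)/(1+3\nu)$ |
| $\ell_p$, $2\le p<\infty$ | $p$ | $3p/(p+2)$ | $p(1+2\nu)/(1+\nu+p\nu)$ |
| $\ell_\infty$ | no finite exponent | $3$ | $2+1/\nu$ for $\nu>0$ |

The upper bounds in the last row hold in every norm. For $\nu=0$, finite $q$ and fixed $\delta$, the two theorems match up to a constant factor on the hard family. For Lipschitz losses in $\ell_\infty$, both $T^*(P)$ and $H$ stay bounded while the learner needs arbitrarily many queries.

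**Further analysis.** On each hard distribution, an optimiser that knows the distribution needs only one query (Appendix D). Hence no dimension-free guarantee of the above form holds against the best optimiser for the actual task distribution.

## 6 Conclusion

For convex tasks with exact gradients and bounded solutions in $\ell_p$, $1<p\le\infty$, we determined the dimension-free polynomial price of learning the solution law instead of knowing it. Whenever the price is finite, a fixed geometry and a subspace spanned by sampled solutions attain it.

The result counts queries, and we do not analyse the cost of evaluating (3). The meta-learner is given the norm, the training solutions and an upper bound on $T^*(P)$. Logarithmic gaps remain. The dimension in the lower bound grows with the number of training tasks, so the trade-off in a fixed dimension is left open.

## Appendix

We use three standard facts.

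- **Prékopa–Leindler inequality.** If nonnegative integrable functions on $\mathbb R^k$ satisfy $w_3((a+a')/2)\ge\sqrt{w_1(a)w_2(a')}$ for all $a,a'$, then $\int w_3\ge\sqrt{\int w_1\int w_2}$.
- **Grünbaum's inequality.** A closed halfspace containing the mean of a log-concave probability density has mass at least $1/e$ (Lovász & Vempala, 2007).
- **Strong convexity.** For $1<p\le2$, the function $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex in $\ell_p$ (Ball et al., 1994).

Convexity and (2) also give

$$
f(y)\le f(x)+\langle g,y-x\rangle+L\|y-x\|^{1+\nu}
\quad\text{for all }g\in\partial f(x). \tag{5}
$$

## A Proof of Theorem 4.1

Consider the following game with margin $\rho>0$. In each round the player chooses $z$, and the adversary replies with $g$ satisfying $\|g\|_*=1$. A point $u$ *survives* if $\langle g,z-u\rangle\ge\rho$ in every round so far. Let $\mathcal N(S,\rho)$ be the least number of rounds in which a deterministic player can ensure that no point of $S$ survives.

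### A.1 From cuts to optimisation

**Lemma A.1.** *Let $q'\in[1,\infty]$, $\beta'=\nu+(1+\nu)/q'>0$, $r'>0$ and $A,B\ge1$. Put $H'=L(r')^{1+\nu}/\varepsilon$. Suppose that*

$$
\mathcal N(S,r'N^{-1/q'})\le A+BN
\quad\text{for all integers }1\le N\le\lceil(16H')^{1/\beta'}\rceil .
$$

*Then a deterministic optimiser succeeds on every task with $u\in S$ using*

$$
O_{\beta'}\big((A+B)\log(2+H)+B(H')^{1/\beta'}\big)
$$

*queries.*

*Proof.* We first describe a test for a level $\ell$ and an integer $N$. Start a new game with margin $\rho=r'N^{-1/q'}$, and set $y=0$ and $j=1$.

At each step, let $z$ be the player's current move and put $\gamma=2/(j+1)$. Query $x=(1-\gamma)y+\gamma z$, obtaining $g$ and the affine minorant $h=f(x)+\langle g,\cdot-x\rangle$. Choose a unit vector $v$ with $\langle g,v\rangle=\|g\|_*$, and put $z'=z-\rho v$.

Suppose $h(z')>\ell$. If $g=0$, this certifies $f(u)>\ell$ and the test ends. Otherwise, give the reply $g/\|g\|_*$ to the player. If $f(u)\le\ell$, then $h(u)<h(z')$, so $\langle g,z-u\rangle>\rho\|g\|_*$ and $u$ survives. Thus $\mathcal N(S,\rho)$ such steps certify $f(u)>\ell$ and end the test.

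Suppose instead that $h(z')\le\ell$. Replace $y$ by $(1-\gamma)y+\gamma z'$ and increase $j$. The new point is at distance $\gamma\rho$ from $x$. If $e_j$ denotes $f(y)-\ell$ after the $j$th such update, (5) gives

$$
e_j\le\frac{j-1}{j+1}e_{j-1}+L\left(\frac{2\rho}{j+1}\right)^{1+\nu}.
$$

Multiply by $j(j+1)$ and sum over $j\le N$. Each error term is then at most $4L\rho^{1+\nu}N^{1-\nu}$, so

$$
e_N\le4L\rho^{1+\nu}N^{-\nu}=4L(r')^{1+\nu}N^{-\beta'}.
$$

Within $A+(B+1)N$ queries, the test therefore either certifies $f(u)>\ell$ or finds a point with this error above $\ell$.

Now maintain $\ell_0\le f(u)$ and a point of value at most $\ell_0+\Delta$. By (5) at $u$, we may start from the origin with $\Delta=LR^{1+\nu}$ and $\ell_0=f(0)-\Delta$. While $\Delta>\varepsilon$, run the test with

$$
\ell=\ell_0+\Delta/2,\qquad N=\big\lceil(16L(r')^{1+\nu}/\Delta)^{1/\beta'}\big\rceil .
$$

If it certifies $f(u)>\ell$, increase $\ell_0$ by $\Delta/4$. Otherwise keep the new point, whose value is at most $\ell_0+3\Delta/4$. In either case replace $\Delta$ by $3\Delta/4$. There are $O(\log(2+H))$ phases, and the values of $N$ before rounding form a geometric sequence. Summing proves the claim. ∎

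### A.2 Searching a subspace at additive cost

**Lemma A.2.** *Let $\dim E=k$ and $S=\{u:\|u\|\le R,\ \operatorname{dist}(u,E)\le r\}$. Under $(M_q)$ with $q<\infty$,*

$$
\mathcal N(S,\rho)\le1+5k\ln(4+8R/\rho)+5C_\psi(16r/\rho)^q .
$$

*In any norm, the bound holds without its last term when $\rho\ge16r$.*

*Proof.* Write $u\in S$ as $a_*+y_*$, where $a_*$ is a nearest point in $E$. Then $\|y_*\|\le r$ and $\|a_*\|\le2R$. Define

$$
D=\{a\in E:\|a\|\le2R+\rho\},\qquad
K=\{x:\langle g_i,z_i-x\rangle\ge\rho/2\text{ for all past rounds }i\}.
$$

If $u$ survives, $K$ contains the ball of radius $\rho/2$ about $u$. We may therefore assume that $K$ is nonempty. Volumes are taken in $E$, with a point having volume one when $k=0$.

**Strategy.** For $q<\infty$, play (3) with $s=\rho/16$. The projection $y(a)$ exists and is unique because $\psi$ is uniformly convex. Put

$$
\Phi(a)=\psi(y(a)),\qquad w=e^{-\Phi/s^q}\mathbf 1_D,\qquad W=\int w .
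$$

The function $\Phi$ is finite and convex, so $\mu$ is log-concave. The midpoint of $y(a)$ and $y(a')$ is feasible at $(a+a')/2$. Applying $(M_q)$ from this midpoint to both endpoints gives

$$
\Phi\!\left(\frac{a+a'}2\right)\le\frac{\Phi(a)+\Phi(a')}2-\left(\frac{\|y(a)-y(a')\|}2\right)^q. \tag{6}
$$

In particular, $y(\cdot)$ is continuous.

**Concentration.** Let $g$ be the adversary's reply, put $Y(a)=\langle g,y(a)\rangle$, and let $Y_0$ be a median of $Y$ under $\mu$. For $\tau>0$, set

$$
U=\{Y\le Y_0\},\qquad U'=\{Y\ge Y_0+2\tau s\}.
$$

By (6), Prékopa–Leindler applies to $w\mathbf 1_U$, $w\mathbf 1_{U'}$ and $e^{-\tau^q}w$. Hence $\mu(U)\mu(U')\le e^{-2\tau^q}$, and

$$
\mu(Y\ge Y_0+2\tau s)\le2e^{-2\tau^q}.
$$

The same bound holds for the lower tail. Consequently,

$$
\mathbb EY\le Y_0+2s\left(1+\int_1^\infty2e^{-2\tau}d\tau\right)\le Y_0+3s,
\qquad \mu(Y\le Y_0-4s)\le2e^{-8}.
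$$

Grünbaum's inequality gives $\langle g,a-\mathbb Ea\rangle\ge0$ on a set of mass at least $1/e$. Therefore

$$
\langle g,a+y(a)-z\rangle\ge-7s \tag{7}
$$

on a set of mass at least $1/e-2e^{-8}>1/3$.

**Decrease of the potential.** Let $y^+$ and $\Phi^+$ denote the quantities after the cut. Then $\langle g,a+y^+(a)-z\rangle\le-8s$, so $\|y^+(a)-y(a)\|\ge s$ wherever (7) holds. Optimality of $y(a)$ over the old feasible set gives, for every $a$,

$$
\Phi^+(a)-\Phi(a)\ge B_\psi(y^+(a)\|y(a))\ge\|y^+(a)-y(a)\|^q .
$$

No weight increases, and at least a third of the mass shrinks by a factor of at least $e$. Thus $W^+\le\frac45W$.

Initially $W=\operatorname{vol}(D)$. If $u$ survives, every $a\in E$ with $\|a-a_*\|\le\rho/4$ lies in $D$ and satisfies $a+y_*\in K$. For these points $\Phi(a)\le C_\psi r^q$, so

$$
W\ge\operatorname{vol}(D)(4+8R/\rho)^{-k}e^{-C_\psi(16r/\rho)^q}.
$$

Since $1/\ln(5/4)<5$, the first claim follows.

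**Arbitrary norms.** Suppose $\rho\ge16r$, and play the centroid of $D\cap K$. While $u$ survives, this set contains the ball in $E$ of radius $\rho/4$ about $a_*$. Each round removes at least a $1/e$ fraction of its volume, by Grünbaum's inequality. The same volume comparison proves the second claim. ∎

*Proof of Theorem 4.1.* We may enlarge $r$ so that $Lr^{1+\nu}\ge\varepsilon$. Apply Lemma A.1 with $q'=q$ and $r'=16r$. Since $\beta\le2$, every margin $\rho=r'N^{-1/q}$ used there satisfies

$$
\rho^{1+\nu}\ge(r')^{1+\nu}N^{-\beta}\ge\frac{\varepsilon}{64L}.
$$

Thus $\ln(4+8R/\rho)=O(\log(2+H))$. Lemma A.2 supplies $A=O((k+1)\log(2+H))$ and $B=5C_\psi$. ∎

## B Hard Losses

### B.1 A local smoothing of the maximum

Fix $m\ge1$, and put $\Lambda=\ln(m+2)$, $\kappa=1/(16m)$ and $p=1+1/\Lambda\in(1,2]$. Given affine functions $a_1,\dots,a_m$, set $a_0=0$ and $a_{\max}=\max_{0\le j\le m}a_j$. Define

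$$
F(x)=\max_w\left\{\sum_{j=0}^m w_ja_j(x)+\frac\kappa2\big(1-\|w\|_p^2\big)\right\}, \tag{8}
$$

where $w$ ranges over probability vectors on $\{0,\dots,m\}$. For $i\ge1$, let $F^{-i}$ be the same maximum with the constraint $w_i=0$. Call $j$ *active* at $x$ if $a_j(x)\ge a_{\max}(x)-\kappa$.

**Lemma B.1.**

1. *$F$ and $F^{-i}$ are convex, differentiable and nonnegative, and $F\ge a_{\max}$. If $\|\nabla a_j\|_*\le G$ for all $j$, both satisfy (2) with constant $128G^{1+\nu}(m\Lambda)^\nu$.*
2. *The maximiser in (8) is supported on active indices. If $i$ is inactive at $x$, then $F$ and $F^{-i}$ have the same value and gradient there.*
3. *$F(x)=0$ if $a_j(x)<-\kappa$ for all $j\ge1$. Likewise, $F^{-i}(x)=0$ if this holds for all $j\ge1$ other than $i$.*

*Proof.* On $\mathbb R^{m+1}$ we have $\|\cdot\|_1\le e\|\cdot\|_p$. Hence $\frac\kappa2\|w\|_p^2$ is $\kappa/(e^2\Lambda)$-strongly convex in $\ell_1$. The maximiser $w(x)$ is unique, $\nabla F(x)=\sum_jw_j(x)\nabla a_j$, and

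$$
\|w(x)-w(x')\|_1
\le\min\left\{2,\frac{e^2\Lambda}{\kappa}G\|x-x'\|\right\}
\le128\big(m\Lambda G\|x-x'\|\big)^\nu .
$$

This proves the regularity bound, also for $F^{-i}$. Convexity is immediate, and point masses give the lower bounds.

On probability vectors, the partial derivatives of $\frac12\|w\|_p^2$ lie in $[0,1]$. Moving mass from an inactive index to a maximal one raises the linear term at a rate greater than $\kappa$, and the penalty at a rate at most $\kappa$. This proves part 2. The same argument forces $w_0=1$ in part 3. ∎

### B.2 Each query exposes few pieces

Fix affine functions $b_{j,\sigma}$ for $1\le j\le m$ and $\sigma\in\{\pm1\}$. Draw the pairs $(\sigma_j,\xi_j)$ independently and uniformly from

$$
\{\pm1\}\times\left\{\frac14+\frac{l}{8m}:0\le l<2m\right\},
$$

and form $F$ from $a_j=b_{j,\sigma_j}-\xi_j$. Each index has $4m$ candidate pairs, and $1/4\le\xi_j<1/2$.

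A query $x$ *exposes* $j\ge1$ if $j$ is active at $x$, or if $b_{j,\sigma}(x)-1/2\ge a_{\max}(x)$ for some $\sigma$.

**Lemma B.2.** *Any randomised algorithm making at most $T$ queries to $F$ exposes at most $6T$ indices in expectation.*

*Proof.* Fix the algorithm's random seed. We simulate the oracle using tests of the form "is $(\sigma_j,\xi_j)=(\sigma,\xi)$?". An index is *open* until one of its tests succeeds or $2m$ of them fail. It is then *closed*, and its pair is disclosed.

Given a query $x$, order the untested candidates by decreasing value $b_{j,\sigma}(x)-\xi$. Test them in this order, skipping closed indices, until the first success. If that candidate has value $v$, continue through the candidates of value at least $v-\kappa$, and then stop. If there is no success, every index ends up closed.

Since $v\le a_{\max}(x)$, every untested candidate of an open index now has value below $a_{\max}(x)-\kappa$. Open indices are therefore inactive, and by Lemma B.1 the disclosed pairs determine the oracle's answer. Moreover, an open index cannot have $2m$ candidates of value at least $a_{\max}(x)$, because all of them would have been tested. So every exposed index is closed.

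Given all previous tests and disclosures, the pair of an open index is uniform on its untested candidates. Each test therefore succeeds with conditional probability between $1/(4m)$ and $1/(2m)$.

The offsets are more than $\kappa$ apart. Thus at most $2m$ tests follow the first success in a query, one for each $(j,\sigma)$. The expected total number of successes is at most $2T$, and hence the expected number of tests is at most $8mT$. The expected number of closed indices is at most

$$
2T+\frac{8mT}{2m}=6T. \qquad ∎
$$

## C Proofs of Theorems 4.2 and 4.3

In this section, $m$ and $r$ are given by (4).

**Lemma C.1.** *Suppose each of $u_1,\dots,u_m$ is at distance greater than $r$ from the span of the others. There are random convex losses $f_1,\dots,f_m$ satisfying (2), with $u_i$ minimising $f_i$, such that every $t$-query optimiser fails on $f_i$ with probability at least $1/2$ when $i$ is independent and uniform.*

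*Proof.* By Hahn–Banach, there are linear functionals $\lambda_j$ with $\lambda_j(u_i)=\mathbf 1_{i=j}$ and $\|\lambda_j\|_*\le1/r$. Taking those of least Euclidean norm makes the choice measurable. Put

$$
b_j=m\lambda_j+1-\sum_{l=1}^m\lambda_l .
$$

Then $\sum_jb_j=m$, $b_j(u_i)=m\mathbf 1_{i=j}$ and $\|\nabla b_j\|_*\le2m/r$.

Use Section B.2 with $b_{j,+1}=b_{j,-1}=b_j$, and set $f_i=2\varepsilon F^{-i}$. Lemma B.1 and (4) show that $f_i$ satisfies (2). For $j\notin\{0,i\}$ we have $a_j(u_i)=-\xi_j<-\kappa$, so $f_i(u_i)=0=\min f_i$. On the other hand, $\max_jb_j\ge1$ everywhere, so $2\varepsilon F>\varepsilon$ everywhere.

Run the optimiser on $2\varepsilon F$, treating its output as one more query. This run is independent of $i$. By Lemma B.2, it exposes $i$ with probability at most $6(t+1)/m=1/2$. If it does not expose $i$, Lemma B.1 shows inductively that the run on $f_i$ is identical. Its output then has $f_i=2\varepsilon F>\varepsilon$. ∎

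**Lemma C.2.** *Suppose $T^*(P)\le t$ and $P(U)=\omega>0$. Draw $u_0,\dots,u_{2m}$ independently from $P(\cdot\mid U)$, and let*

$$
\pi=\Pr\{\operatorname{dist}(u_0,\operatorname{span}(u_1,\dots,u_{2m}))>r\}.
$$

*Then $\omega\pi\le2\delta+\omega/2$.*

*Proof.* We construct a task distribution. With probability $1-\omega$, draw $u$ from $P(\cdot\mid U^c)$ and use the zero loss.

Otherwise draw $u_0,\dots,u_{2m}$ as in the statement. Call an index *isolated* if its point is at distance greater than $r$ from the span of all the others. Divide the isolated indices, in order, into groups of $m$, leaving fewer than $m$ unused. Draw an independent uniform index $i\in\{0,\dots,2m\}$ and use the solution $u_i$. If $i$ belongs to a group, use its loss from Lemma C.1 for that group. If not, use the zero loss.

Because $i$ is independent of the points, the solution law is exactly $P$. In the second branch, $i$ belongs to a group with probability at least

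$$
\pi-\frac{m}{2m+1}\ge\pi-\frac12 .
$$

Given the points and the group, $i$ is uniform in that group. By Lemma C.1, every $t$-query optimiser fails on this distribution with probability at least $\omega(\pi-1/2)/2$. Some such optimiser has failure probability at most $\delta$, which proves the claim. ∎

*Proof of Theorem 4.2.* The dimension bound is immediate. Condition on the subspace $E$ at the start of a stage, and let $E^+$ be the subspace at its end. Put

$$
U=\{u:\operatorname{dist}(u,E)>r\},\qquad\omega=P(U),\qquad n_0=\lceil2m/\delta\rceil .
$$

A fresh solution $u$ can be uncovered by $E^+$ only if $u\in U$. We may assume $\omega>0$.

Consider the event that $u\in U$ and fewer than $2m$ points of the batch lie in $U$. On this event, $u$ is one of at most $2m$ points in $U$ among $n_0+1$ exchangeable points. Its probability is therefore at most $2m/(n_0+1)\le\delta$.

Conditional on at least $2m$ points of the batch lying in $U$, the selected points are independent with law $P(\cdot\mid U)$. Lemma C.2 then bounds the probability that $u$ remains uncovered by $2\delta+\omega/2$. Altogether,

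$$
\mathbb E[\mathcal E(E^+)\mid E]\le3\delta+\tfrac12\mathcal E(E).
$$

After $J=\lceil\log_2(1/\delta)\rceil$ stages, the expected uncovered mass is at most $6\delta+2^{-J}\le7\delta$. ∎

*Proof of Theorem 4.3.* Run the optimiser of Theorem 4.1 with the learned subspace. It can fail only if $\operatorname{dist}(u,E)>r$, which has probability at most $7\delta$. Its query bound follows from $k=O(t\log(1/\delta))$ and

$$
(Lr^{1+\nu}/\varepsilon)^{1/\beta}=O\big(t^\alpha\log^{\nu/\beta}(t+2)\big).
$$

Algorithm 1 draws $Jn_0=O((t/\delta)\log(1/\delta))$ solutions. ∎

## D Proof of Theorem 5.1

**Construction.** Put $m=24(T+1)$ and $M=4n$. Index the vectors of the copy of $\ell_q^{Mm}$ as $e_{ij}$, with $i\le M$ and $j\le m$. By Hahn–Banach, their coordinate functionals extend to functionals $e_{ij}^*$ of dual norm at most one. With $\Lambda=\ln(m+2)$, define $\tau$ and $R$ by

$$
L\tau^{1+\nu}=128\varepsilon(m\Lambda)^\nu,\qquad R=4\tau m^{1/q}.
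$$

Then $1\le H\le2048m^\beta\Lambda^\nu$.

Independently for each block $i$, form $F_i$ as in Section B.2 from

$$
b_{j,\sigma}(x)=2-\sigma e_{ij}^*(x)/\tau ,
$$

with random pairs $(\sigma_{ij},\xi_{ij})$. Set

$$
f_i=\varepsilon F_i,\qquad u_i=2\tau\sum_{j=1}^m\sigma_{ij}e_{ij}.
$$

By Lemma B.1, $f_i$ satisfies (2) and $f_i(u_i)=0=\min f_i$. Also $\|u_i\|\le R$. Each choice of the pairs defines one member of our family, namely the uniform distribution on these $M$ tasks.

**The learner is slow.** Suppose $f_i(x)\le\varepsilon$, so that $a_{\max}(x)\le1$. For every $j$, we have $\max_\sigma b_{j,\sigma}(x)-1/2\ge3/2$. Hence $x$ exposes all $m$ indices.

With probability at least $1-n/M=3/4$, the test block is absent from the training sample. Its pairs are then independent of everything the learner has seen. Treating the output as an extra query, Lemma B.2 and Markov's inequality bound the conditional success probability by $6(T+1)/m=1/4$. The failure probability averaged over the family is at least $9/16$. This proves part 2.

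**Knowing the solutions makes optimisation fast.** Fix the pairs and let $S=\{u_1,\dots,u_M\}$. Since $q\ge2$, we have $\|\sum_ic_iu_i\|\le R\|c\|_2$. By duality,

$$
\sum_i\langle g,u_i\rangle^2\le R^2\quad\text{whenever }\|g\|_*=1. \tag{9}
$$

Consider the cutting game with $\rho=R/N$, where $N\ge1$ is an integer. First play $z=0$. By (9), at most $N^2$ points survive. Thereafter play the mean of the survivors.

Suppose a round reduces their number from $h$ to $h'\ge1$. Over the $h$ earlier survivors, the numbers $v_i=\langle g,u_i-z\rangle$ sum to zero. By (9), their squares sum to at most $R^2$. Each new survivor has $v_i\le-\rho$. Cauchy–Schwarz on the removed points gives

$$
h'\rho\le R\sqrt{h-h'},\qquad\text{so}\qquad h-h'\ge(h')^2/N^2 .
$$

If $h\le2h'$, this implies $1/h'-1/h\ge1/(2N^2)$. If $h>2h'$, the same inequality follows from $h'\le N^2$. After $N$ such rounds, at most $2N$ points remain. Every further round removes at least one, so

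$$
\mathcal N(S,R/N)\le3N+1 .
$$

Apply Lemma A.1 with $q'=1$, $r'=R$ and $\beta'=1+2\nu$. It gives a deterministic optimiser that succeeds on every task with solution in $S$, using

$$
O\big(\log(2+H)+H^{1/(1+2\nu)}\big)
=O\big((T^\beta\log^\nu(T+2))^{1/(1+2\nu)}\big)
$$

queries. This proves part 1. ∎

Finally, index $0$ is inactive at the origin, since $a_{\max}(0)>3/2$. Thus $\nabla f_i(0)$ is nonzero on some $e_{ij}$ and vanishes on every vector of the other blocks. An optimiser that knows the task distribution identifies $i$ with this one query and outputs $u_i$, as claimed in Section 5.
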